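# The Limits of Crossmatch Selection in Kidney Exchange Programs with Cycles of Length Three or More

Claude

*Autonomous unpublished manuscript*

**Abstract**

The selection problem of Smeulders, Bartier, Crama and Spieksma asks which $B$ arcs of a compatibility graph should be crossmatched in order to maximize the expected number of transplants. We study its approximability when cycles have length at most $K$, there are no chains, and every vertex (or every arc) succeeds independently with the same probability $p$. We prove that there are absolute constants $\gamma,p_0>0$ such that, for every fixed $K\ge3$ and rational $p\le p_0$, it is NP-hard to obtain a fraction $p^{\gamma K}$ of the optimum. This holds even if the budget may be exceeded by a factor $p^{-\gamma K}$. A greedy algorithm shows that the exponent is optimal up to an absolute constant factor, and that the guarantee need not depend on $p$ when $K=2$. Thus, when $p$ is part of the input and P $\ne$ NP, a constant-factor approximation exists exactly when $K=2$.

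## 1 Introduction: choosing crossmatch tests

A kidney exchange program arranges cycles of transplants among incompatible patient-donor pairs. A planned transplant may fail, because a pair withdraws or because a final crossmatch test reveals an incompatibility. Tests are expensive, so the program must decide in advance where to spend them.

Smeulders et al. [2022] formulate this decision as the *selection problem*. At most $B$ arcs are tested, and a best exchange is then chosen among the successful ones. In their experiments, this model yields more transplants than recourse schemes that test small disjoint subgraphs, but it becomes hard to solve at about fifty pairs. They prove NP-hardness, already for cycles of length two, and they leave the design of more efficient methods as a challenge.

NP-hardness leaves room for good approximations. Indeed, in the deterministic problem with cycles of length at most $K$, any maximal packing of cycles achieves a fraction $1/K$ of the optimum. We show that the selection problem has no comparable guarantee once cycles of length three are allowed. The failure model is the one used in the experiments of Smeulders et al., with independent failures and one common success probability, although our probabilities are much smaller than theirs.

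Our results are the following.

- For fixed $K$ and no chains, a greedy algorithm achieves a ratio $\Omega(p^{K-2})$ under vertex failures and $\Omega(p^{K-1})$ under arc failures. For $K=2$, its ratio is constant in both models (Section 3).
- For every fixed $K\ge3$ and every sufficiently small fixed $p$, achieving a ratio $p^{\gamma K}$ is NP-hard in both models, even with $p^{-\gamma K}B$ tests. This is our main result (Section 4).
- For $K\ge 3$ and $p$ part of the input, a ratio $2^{-\log^{1-\varepsilon}|V|}$ is impossible unless NP has quasi-polynomial algorithms. With explicit scenarios, every constant ratio is NP-hard. All these lower bounds persist when cycles may be packed fractionally (Section 5).

## 2 Problem statement

We review related work in Section 2.1 and define the problem in Section 2.2.

### 2.1 Literature review

The deterministic kidney exchange problem is NP-hard for $K\ge3$ [Abraham et al., 2007], and Biró et al. [2009] prove APX-completeness for $K=3$. Taking $p=1$ and an unlimited budget transfers these results to the selection problem. This excludes an approximation scheme, but an argument of this kind cannot exclude the ratio $1/K$.

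Hardness caused by the choice of tests is established by Blum et al. [2013], for a bound on the number of tests at each vertex, and by Smeulders et al. [2022], for a global budget. Both results concern exact optimization with cycles of length two. McElfresh et al. [2020] study a budget of pre-screening queries under a fixed matching policy, and show that their objective is not submodular. We know of no earlier result that excludes every constant ratio for the selection problem at a fixed cycle length.

A second line of work asks how many tests suffice to compete with a planner who knows all outcomes; see Blum et al. [2015] and, for recent progress on matchings, Behnezhad [2026]. There, the number of tests per vertex may grow as $p$ decreases. Here, the budget is given, and the benchmark is its best possible use.

For small $p$ and $K=3$, the selection problem resembles the search for a dense subgraph. To our knowledge, however, the hardness results for approximating Densest $k$-Subgraph need assumptions stronger than P $\ne$ NP; see Manurangsi [2026]. We reduce from a two-prover game instead, and exploit the fact that a vertex can serve only one cycle.

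Several of our tools are borrowed. Decoding a strategy from a small selection follows the set cover reductions of Lund and Yannakakis [1994] and Feige [1998]. Square complexes underlie the locally testable codes of Dinur et al. [2022]; we use only the simplest one, a product of two graphs. The rank-one walk on matrices, and sets of matrices with differences of large rank, go back to Delsarte [1978]. The walk also appears in work on the 2-to-2 conjecture [Barak et al., 2019].

### 2.2 The selection problem

Let $G=(V,A)$ be a simple directed graph and let $K\ge2$ be fixed. There are no non-directed donors, and hence no chains. Our lower bounds therefore also apply to programs that permit chains.

In the *vertex model*, each vertex survives independently with probability $p>0$, and arcs do not fail. In the *arc model*, each arc survives independently with probability $p$, and vertices do not fail. A cycle survives if all its vertices and arcs do.

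For $T\subseteq A$, let $\mathrm{val}(T)$ be the expected maximum total length of a family of vertex-disjoint surviving cycles of $(V,T)$, each of length at most $K$. The selection problem asks for a set attaining

$$\mathrm{OPT}(B)=\max\{\mathrm{val}(T):T\subseteq A,\ |T|\le B\}.$$

An algorithm has *ratio* $\rho$ if it always returns a set $T$ with $|T|\le B$ and $\mathrm{val}(T)\ge\rho\,\mathrm{OPT}(B)$.

**Example 1.** *Consider the vertex model with $K=3$ and $p=1/k$. Take three classes of $k$ vertices, with all arcs from each class to the next in cyclic order. Testing these $B=3k^2$ arcs yields at least $3(1-1/e)^3>0.75$ expected transplants, since one survivor in each class suffices. Spending the same budget on disjoint triangles yields only $Bp^3=3p$.*

Thus, much is gained when every tested arc lies on many cycles. Section 4 shows that such selections can be hard to find.

## 3 A greedy selection

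We first give a condition under which a family of overlapping cycles contains many disjoint surviving cycles. Both the algorithm and the reduction use it.

The *cores* of a cycle $c$ are defined as follows. In the vertex model, they are the nonempty sets of vertices of $c$. In the arc model, they are the single vertices of $c$ and the nonempty sets of arcs of $c$. A cycle of length at most $K$ has at most $2^{K+1}$ cores.

Write $\Pr(c)$ and $\Pr(S)$ for the survival probabilities of a cycle $c$ and a core $S$. Given a family $\mathcal C$ of cycles, define

$$\mathrm{load}(S)=\sum_{c\in\mathcal C:\ S\text{ is a core of }c}\frac{\Pr(c)}{\Pr(S)}.$$

**Lemma 1.** *Let $\mathcal C$ be a family of cycles of length at most $K$ in which every load is at most 2. The expected maximum number of vertex-disjoint surviving members of $\mathcal C$ is at least $2^{-K-2}\sum_{c\in\mathcal C}\Pr(c)$.*

*Proof.* For a surviving $c\in\mathcal C$, let $d(c)$ count the surviving members of $\mathcal C$ that share a vertex with $c$, including $c$ itself. Order the survivors at random, and keep each one that precedes all the others it meets. The kept cycles are disjoint, and $c$ is kept with probability $1/d(c)$. (This is the Caro–Wei argument.)

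If $c$ and $c'$ meet, they have a common core $S$ such that, given that $c$ survives, $c'$ survives with probability $\Pr(c')/\Pr(S)$. In the vertex model, take their common vertices. In the arc model, take their common arcs or, if there are none, one common vertex. Hence

$$\mathbb E[d(c)\mid c\text{ survives}]\le\sum_{S\text{ core of }c}\mathrm{load}(S)\le2^{K+2}.$$

The claim follows from Jensen's inequality. □

Let $\mu=p^2$ in the vertex model, and also in the arc model when $K=2$. Otherwise let $\mu=p$. An arc lies on a surviving cycle of length at most $K$ with probability at most $\mu$, so $\mathrm{OPT}(B)\le\mu B$.

**Theorem 1.** *For every fixed $K\ge2$, and in both models, there is a deterministic polynomial-time algorithm with ratio $4^{-K-1}K^{-1}p^K/\mu$.*

*Proof.* Start with $\mathcal C=\emptyset$, and scan the cycles of length at most $\min(K,B)$. Skip a cycle if one of its cores has load at least 1. Otherwise add it to $\mathcal C$, unless the total length of $\mathcal C$ would then exceed $B$, in which case stop. Return the set $T$ of arcs used by $\mathcal C$.

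An addition raises each load by at most 1, so all loads stay below 2. With $\omega=\sum_{c\in\mathcal C}\Pr(c)$, Lemma 1 gives $\mathrm{val}(T)\ge2^{-K-1}\omega$. We distinguish two cases.

- The budget stops the scan. Then $|\mathcal C|\ge1$ and $(|\mathcal C|+1)K>B$. Hence $\omega\ge p^KB/(2K)$, and the claim follows from $\mathrm{OPT}(B)\le\mu B$.
- The scan is completed. Then every scanned cycle has a core of load at least 1. (For an added cycle, take all its vertices or all its arcs.) Disjoint cycles have no core in common, so
$$\mathrm{OPT}(B)\le K\sum_{S:\,\mathrm{load}(S)\ge1}\Pr(S)\le K\sum_S\Pr(S)\,\mathrm{load}(S)\le K2^{K+1}\omega.$$
The claim follows because $p^K\le\mu$. □

We have not optimized the factor that depends only on $K$.

## 4 The hardness of approximating the selection problem

For fixed $K$, $p$ and $\rho<1$, and for either failure model, consider the following promise problem.

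**Problem:** GapSP$(K,p,\rho)$

**Instance:** A simple directed graph $G$ and positive numbers $B$ and $Z$, such that either $\mathrm{OPT}(B)\ge Z$ or $\mathrm{OPT}(B/\rho)<\rho Z$.

**Question:** Is $\mathrm{OPT}(B)\ge Z$?

**Theorem 2.** *There are absolute constants $\gamma,p_0>0$ such that GapSP$(K,p,p^{\gamma K})$ is NP-hard for every fixed $K\ge3$ and every fixed rational $p\in(0,p_0]$, both in the vertex model and in the arc model.*

We outline the construction for $K=3$. Every triangle passes through a vertex called a *hub*. The neighbors of a hub form disjoint complete bipartite graphs, called *panels*, each of which stands for an answer to a question in a game. As in Example 1, a hub closes many triangles per tested arc only in panels whose arcs are densely selected. These arcs are shared between hubs, and the budget forces their selection to encode a strategy for the game.

Two ways of cheating must be excluded. One is to serve a few questions very well. This does not pay, because a hub lies on at most one cycle of an exchange. The other is to serve different questions in different regions of the graph. We prevent it by placing the panels in an expanding geometry.

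Sections 4.1 and 4.2 describe the game and the geometry. Section 4.3 builds the graph, and Section 4.4 completes the proof.

### 4.1 A game played on squares

We use two published results.

- [Feige, 1998] Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses. We call the latter *far from satisfiable*.
- [Raz, 1998] If a two-prover one-round game has value at most $1-\varepsilon$, then its $r$-fold parallel repetition has value at most $2^{-\gamma_0r}$. Here $\gamma_0>0$ depends only on $\varepsilon$ and on the sizes of the answer sets.

For an integer $r\ge1$, put

$$h=2^r,\qquad\Delta=15^r,\qquad R=49^r.$$

**Lemma 2.** *There is an absolute constant $\gamma_0\in(0,1]$ with the following property. Given $r$ and a formula of size $n$ as above, one can construct in time $n^{O(r)}$ a set $Y$ of* squares*, sets $U$ and $W$ of* left *and* right corners*, a set $F\subseteq U\times W$ of* sides*, and a set $\Lambda$ of $R$ labels. Each square $y$ has corner sets $U(y)\subseteq U$ and $W(y)\subseteq W$, and maps $\pi_{y,u}:\mathbb Z_R\to\Lambda$ for $u\in U(y)$. Moreover:*

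*(a) $|U(y)|=|W(y)|=h$, and all pairs in $U(y)\times W(y)$ are sides, called the sides of $y$. Each side belongs to exactly $\Delta$ squares, and each corner to exactly $\Delta^2$ squares.*

*(b) If the formula is satisfiable, there are maps $\ell^*:Y\to\mathbb Z_R$ and $a^*:U\to\Lambda$ with $\pi_{y,u}(\ell^*(y))=a^*(u)$ for all $y\in Y$ and $u\in U(y)$.*

*(c) If the formula is far from satisfiable, then all maps $\ell:Y\to\mathbb Z_R$ and $a:F\to\Lambda$ satisfy*
$$\Pr[\pi_{y,u}(\ell(y))=a(u,w)]\le\delta:=2^{-\gamma_0r},$$
*where $y$ is a uniform square and $(u,w)$ is a uniform side of $y$.*

*Proof.* Let $V_0$ contain three copies of each clause, and $V_1$ five copies of each variable. Join every copy of a clause to every copy of each of its variables. This gives a simple 15-regular bipartite graph $\Gamma$.

Vertices of $\Gamma$ take labels in $\{1,\dots,7\}$. At a clause, the labels name its seven satisfying assignments. At a variable, labels 1 and 2 name the truth values, and the others are invalid. An edge is satisfied if its two labels are valid and agree. Thus every edge has exactly seven satisfying label pairs.

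If the formula is far from satisfiable, every labeling violates at least a fraction $\varepsilon_0/3$ of the edges. To see this, retain one random copy of each clause and of each variable. At least a fraction $\varepsilon_0/3$ of the retained edges is violated, and all edges of $\Gamma$ are equally likely to be retained.

Consider first $r=1$. Let

$$U=(V_0\times V_0)\cup(V_1\times V_1),\qquad W=(V_0\times V_1)\cup(V_1\times V_0).$$

A square is a set $e\times e'$, where $e$ and $e'$ are edges of $\Gamma$. It contains two left corners and two right corners. A side is a set $e\times\{v\}$ or $\{v\}\times e$, where $v$ is any vertex of $\Gamma$. It consists of one left and one right corner. Property (a) follows from the regularity of $\Gamma$.

An *answer* for $e\times e'$ consists of a satisfying label pair for $e$ and one for $e'$. We identify the 49 answers with $\mathbb Z_{49}$. An answer $\ell$ labels both coordinates of each corner $u$, which defines $\pi_{y,u}(\ell)\in\Lambda=\{1,\dots,7\}^2$. A satisfying labeling of $\Gamma$ gives (b).

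Suppose that the formula is far from satisfiable, and fix maps $\ell$ and $a$ and an edge $e$. Label each vertex $v$ of $\Gamma$ by the second coordinate of $a(e\times\{v\})$. If this labeling violates $e'=\{v,v'\}$, then the square $e\times e'$ fails the test in (c) on at least one of its sides $e\times\{v\}$ and $e\times\{v'\}$. So the test succeeds with probability at most $1-\varepsilon_0/12$.

For general $r$, take $r$-tuples of all these objects. Properties (a) and (b) follow coordinate by coordinate. The test in (c) is the $r$-fold repetition of the game in which one prover receives a square and the other receives one of its sides. Raz's theorem gives (c). □

### 4.2 A geometry of matrices

Let $q$ be a prime power, and let $\mathbb X$ be the set of $3\times3$ matrices over $\mathbb F_q$. Choose one nonzero vector from each of the $P=q^2+q+1$ one-dimensional subspaces of $\mathbb F_q^3$, and call these vectors *directions*. For $X\in\mathbb X$ and directions $\alpha$ and $\beta$, the sets

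$$I=\{X+\alpha v^{\top}:v\in\mathbb F_q^3\},\qquad J=\{X+v\beta^{\top}:v\in\mathbb F_q^3\}$$

are called a *left flat* and a *right flat*. Every flat has $q^3$ elements, and every matrix lies in $P$ flats of each kind.

A *crossing* is a pair $(I,J)$ of a left and a right flat that intersect. The intersection is a line $\{X+t\alpha\beta^\top:t\in\mathbb F_q\}$. Thus each crossing passes through $q$ matrices, each matrix lies on $P^2$ crossings, and there are $q^8P^2$ crossings.

Identify $\mathbb F_q^3$ with the field $\mathbb F_{q^3}$, and let $\mathbb D\subseteq\mathbb X$ consist of the matrices of multiplication by field elements. This is an additive subgroup of order $q^3$ whose nonzero elements are invertible.

**Lemma 3.**

*(a) Let $X\ne X'$ belong to the same coset of $\mathbb D$. Then no flat contains both, and no left flat through $X$ meets a right flat through $X'$.*

*(b) Let $g$ map the crossings to $[0,1]$, with mean $\theta$. Let $\bar g(X)$ be the mean of $g$ over the crossings through $X$. Then $\mathbb E|\bar g(X)-\theta|\le q^{-1/2}$ for uniform $X\in\mathbb X$.*

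*Proof.* In each situation excluded by (a), the matrix $X-X'$ would have rank at most two. However, it is invertible.

For (b), give both the crossings and $\mathbb X$ the uniform measure, and let $Q$ be the operator $g\mapsto\bar g$. Then $QQ^*$ is the transition operator of the walk $X\mapsto X+t\alpha\beta^\top$, where $t$, $\alpha$ and $\beta$ are uniform and independent.

Fix a nontrivial additive character $\psi$ of $\mathbb F_q$. The functions $X\mapsto\psi(\mathrm{tr}(H^\top X))$, for $H\in\mathbb X$, form an orthonormal basis of eigenfunctions. For $H\ne0$, the eigenvalue is

$$\mathbb E\,\psi(t\,\alpha^\top H\beta)=\Pr[\alpha^\top H\beta=0]\le\frac{2(q+1)}P\le\frac2q.$$

Here we used that at most $q+1$ directions $\beta$ satisfy $H\beta=0$, and that for any other $\beta$, exactly $q+1$ directions $\alpha$ are orthogonal to $H\beta$. Consequently,

$$\mathrm{Var}(\bar g)\le\frac2q\,\mathrm{Var}(g)\le\frac1{2q},$$

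and the Cauchy–Schwarz inequality gives (b). □

### 4.3 The compatibility graph

Take the game of Lemma 2, and the geometry with $q=R^3$, which is a power of 7. Set

$$k=hP\Delta q,\qquad m=q^3/R,\qquad M=mk^2.$$

Fix a map $\chi:\mathbb X\to\mathbb Z_R$ that takes each value exactly $m$ times on every coset of $\mathbb D$. We first build an auxiliary graph $G_0$, with three kinds of vertices.

- For each left flat $I$, each $u\in U$ and each $a\in\Lambda$, there are $\Delta q$ *left vertices* of type $(I,u,a)$.
- For each right flat $J$ and each $w\in W$, there are $\Delta q$ *right vertices* of type $(J,w)$.
- For each $y\in Y$, each coset $D$ of $\mathbb D$ and each $\sigma\in\mathbb Z_R$, there are $hP$ *hubs* of type $(y,D,\sigma)$.

The number of hubs is $N=|Y|q^6RhP$.

For $y\in Y$, $\ell\in\mathbb Z_R$ and $X\in\mathbb X$, the *panel* $(y,\ell,X)$ consists of

- the left vertices of types $(I,u,\pi_{y,u}(\ell))$ with $X\in I$ and $u\in U(y)$, and
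- the right vertices of types $(J,w)$ with $X\in J$ and $w\in W(y)$.

A panel has $k$ left and $k$ right vertices. A hub of type $(y,D,\sigma)$ *owns* the $q^3$ panels $(y,\chi(X)+\sigma,X)$ with $X\in D$. Every panel has exactly $hP$ owners.

The arcs of $G_0$ are as follows.

- There is a *middle arc* from each vertex of type $(I,u,a)$ to each vertex of type $(J,w)$, whenever $(I,J)$ is a crossing and $(u,w)\in F$. The *color* of this arc is $(u,w,a)$.
- For each hub and each panel that it owns, there are *hub arcs* from the hub to all left vertices of the panel, and from all right vertices of the panel to the hub.

Each panel contains all $k^2$ possible middle arcs. By Lemma 3(a), the panels owned by one hub are vertex-disjoint, and no middle arc joins two of them. Hence **every triangle of $G_0$ consists of a hub and a middle arc inside one of its panels.**

Let $B_0=Nmk$. Since $|F|\Delta=|Y|h^2$, the number of middle arcs of any one color is

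$$q^8P^2(\Delta q)^2=B_0/|F|.\tag{1}$$

We now obtain $G$ from $G_0$. Let $j=\lfloor K/3\rfloor$. Replace each left and each right vertex by a directed path on $j$ vertices, and each hub by a directed path on $K-2j\ge j$ vertices. Arcs of $G_0$ enter a path at its first vertex and leave from its last. For $K=3$, we have $G=G_0$.

Every cycle of $G_0$ visits hubs, left vertices and right vertices in cyclic order. Therefore the cycles of $G$ of length at most $K$ correspond exactly to the triangles of $G_0$. Each has length $K$ and survives with probability $p^K$.

Let $s$ be the probability that the path of a hub survives, and let $\tau=s/p^K$. Then

$$\tau=p^{-2j}\ \text{ in the vertex model},\qquad\tau=p^{-2j-1}\ \text{ in the arc model}.$$

It remains to choose $r$. The number $M=M(r)$ is increasing in $r$ and is at least $2^r$. There is also an absolute integer constant $C$ such that $M(1)\le C$ and $M(r+1)\le CM(r)$. We require $p_0^{-2}\ge C$, and take the largest $r\ge1$ with $M(r)\le\tau$. Then

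$$s/C<Mp^K\le s\qquad\text{and}\qquad\tau<C^{r+1}\le C^{2r}.\tag{2}$$

Finally, set

$$B:=KB_0,\qquad Z:=K2^{-K-2}Ns/C.$$

For fixed $K$ and $p$, the number $r$ is constant, and the construction takes polynomial time.

### 4.4 Analysis of the reduction

**Lemma 4.** *If the formula is satisfiable, then $\mathrm{OPT}(B)\ge Z$.*

*Proof.* Take $\ell^*$ and $a^*$ from Lemma 2(b). Call the panels $(y,\ell^*(y),X)$ *intended*. A triangle is intended if it consists of a hub and a middle arc in an intended panel of that hub. We also call the arcs and vertices of these triangles intended. All intended left vertices have types $(I,u,a^*(u))$.

We count the intended triangles through each intended arc and vertex.

- A hub owns $m$ intended panels, so it lies on $mk^2=M$ intended triangles.
- An intended hub arc lies on $k$ intended triangles.
- An intended middle arc, with crossing $(I,J)$ and side $(u,w)$, lies in one intended panel for each square containing $(u,w)$ and each $X\in I\cap J$. These $\Delta q$ panels have $hP$ owners each, so the arc lies on $k$ intended triangles.
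- An intended left or right vertex lies in $\Delta^2q^3$ intended panels, and so on $\Delta^2q^3\cdot hP\cdot k=\Delta q^2k^2$ intended triangles. This is at most $M$, since $m=R^2q^2\ge\Delta q^2$.

There are $NM$ intended triangles. Hence exactly $NM/k=B_0$ intended arcs leave each of the three kinds of vertices, and there are at most $B_0$ intended vertices of each kind. Let $\mathcal C$ be the corresponding family of cycles of $G$. It uses at most $3B_0+(K-3)B_0=B$ arcs.

We claim that every load in $\mathcal C$ is at most 1. Let $S$ be a core of a cycle in $\mathcal C$. Say that $S$ *touches* one of the three paths of this cycle if it contains a vertex of the path or an arc incident to such a vertex.

- If $S$ touches one path, then it lies inside that path, and $\Pr(S)\ge s$. At most $M$ members of $\mathcal C$ contain it. By (2), its load is at most $Mp^K/s\le1$.
- If $S$ touches two paths, then at most $k$ members of $\mathcal C$ contain it. In each of them, $S$ misses the third path and all arcs incident to that path. So the load is at most $kp^j$ in the vertex model and $kp^{j+1}$ in the arc model. In either model this is at most 1, because $k^2\le M\le\tau$.
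- If $S$ touches three paths, then it lies in only one member of $\mathcal C$, and its load is at most 1.

By Lemma 1 and (2), selecting the arcs of $\mathcal C$ yields at least $K2^{-K-2}NMp^K\ge Z$ expected transplants. □

For $T\subseteq A$ and a hub $z$, let $t_z(T)$ count the triangles of $G_0$ through $z$ whose three arcs belong to $T$.

**Lemma 5.** *Suppose that the formula is far from satisfiable. If $b\ge1$ and $|T|\le bB_0$, then*

$$\mathrm{val}(T)\le K\sum_z\min\{s,\ p^Kt_z(T)\}\le4Kb\,\delta^{1/6}Ns.$$

*Proof.* An exchange uses at most one cycle through a hub $z$. It can do so only if the path of $z$ survives and some selected cycle through $z$ survives. This gives the first inequality. We prove the second in three steps.

*Step 1: few squares have a well-supported answer.* Let $f(u,w,a)\in[0,1]$ be the fraction of the middle arcs of color $(u,w,a)$ that belong to $T$. By (1),

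$$\frac1{|F|}\sum_{(u,w)\in F}\ \sum_{a\in\Lambda}f(u,w,a)\le b.\tag{3}$$

Define

$$\theta(y,\ell)=\frac1{h^2}\sum_{u\in U(y)}\sum_{w\in W(y)}f(u,w,\pi_{y,u}(\ell)),\qquad\theta(y)=\max_\ell\theta(y,\ell).$$

Let $\lambda=\sqrt{b/\delta}$, and call a side *heavy* if $\sum_af(u,w,a)>\lambda$. By (3), at most a fraction $b/\lambda$ of the sides is heavy.

Give each square $y$ an answer that attains $\theta(y)$. Give each side that is not heavy a random label, choosing each $a$ with probability at least $f(u,w,a)/\lambda$. Label the heavy sides arbitrarily. A uniform side of a uniform square is uniform in $F$, and $f\le1$. Hence the test of Lemma 2(c) succeeds with expected probability at least $(\mathbb E_y\theta(y)-b/\lambda)/\lambda$. This is at most $\delta$, so

$$\mathbb E_y\theta(y)\le b/\lambda+\lambda\delta=2\sqrt{b\delta}.$$

Put $\eta=\delta^{1/6}$. Call a square $y$, and every hub of a type $(y,D,\sigma)$, *exceptional* if $\theta(y)>\eta^2$. All squares have equally many hubs. By Markov's inequality,

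$$\text{at most }2\sqrt b\,\eta N\text{ hubs are exceptional.}\tag{4}$$

*Step 2: the position of a panel hardly matters.* Let $\theta(y,\ell,X)$ be the fraction of the $k^2$ middle arcs of the panel $(y,\ell,X)$ that belong to $T$. Define the *error* of this panel as $|\theta(y,\ell,X)-\theta(y,\ell)|$.

Fix $y$ and $\ell$. For a crossing $(I,J)$, consider the middle arcs with this crossing whose color is $(u,w,\pi_{y,u}(\ell))$ for some side $(u,w)$ of $y$. Let $g(I,J)$ be the fraction of these arcs that belong to $T$. Then $g$ has mean $\theta(y,\ell)$, and $\bar g(X)=\theta(y,\ell,X)$. By Lemma 3(b), the mean error over $X$ is at most $q^{-1/2}$.

There are $Nq^3$ pairs of a hub and a panel that it owns, and all panels occur equally often. Summing over these pairs gives

$$k^2\sum\text{error}\le k^2Nq^3q^{-1/2}=NMR\,q^{-1/2}=7^{-r}NM\le\eta NM.\tag{5}$$

*Step 3: sparse panels yield few triangles per hub arc.* Consider a hub that is not exceptional, and one of its panels $(y,\ell,X)$. Suppose that $T$ contains $x$ arcs from the hub to the panel and $x'$ arcs from the panel to the hub. The number of selected triangles formed by this hub and this panel is at most

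$$\min\{k^2\theta(y,\ell,X),\ xx'\}\le\min\{k^2\eta^2,\ xx'\}+k^2\,\text{error}\le\frac{\eta k(x+x')}2+k^2\,\text{error}.$$

The last step bounds the minimum by the geometric mean $\eta k\sqrt{xx'}$. Each hub arc is counted for only one pair of a hub and a panel. Since $|T|\le bB_0$ and $kB_0=NM$, inequality (5) gives

$$\sum_{z\text{ not exceptional}}t_z(T)\le(b/2+1)\,\eta NM.\tag{6}$$

Combining (4), (6) and $Mp^K\le s$, we conclude that

$$\sum_z\min\{s,\ p^Kt_z(T)\}\le(2\sqrt b+b/2+1)\,\eta Ns\le4b\,\eta Ns.\qquad\square$$

*Proof of Theorem 2.* For $K\ge3$ we have $j\ge K/5$. Hence (2) gives $C^{2r}>\tau\ge p^{-2K/5}$. With $\gamma=\gamma_0/(90\log_2C)$, it follows that

$$\delta^{1/6}=2^{-\gamma_0r/6}\le p^{3\gamma K}.$$

If the formula is satisfiable, then $\mathrm{OPT}(B)\ge Z$ by Lemma 4. If it is far from satisfiable, then Lemma 5 with $b=Kp^{-\gamma K}$ gives

$$\mathrm{OPT}(p^{-\gamma K}B)\le4K^2p^{2\gamma K}Ns=\bigl(2^{K+4}KC\,p^{\gamma K}\bigr)\,p^{\gamma K}Z.$$

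The quantity $(2^{K+4}KC)^{1/K}$ is bounded over $K\ge3$. So there is an absolute $p_0>0$ such that the factor in parentheses is less than 1 for all $K\ge3$ and all $p\le p_0$. □

The theorem also applies to algorithms that return a selection without computing its value. Indeed, the middle expression in Lemma 5 is computable in polynomial time and always bounds $\mathrm{val}(T)$ from above. When the formula is far from satisfiable, it is below $p^{\gamma K}Z$ for every $T$ with $|T|\le p^{-\gamma K}B$. Thus, unless P = NP, no polynomial-time algorithm always finds such a set with $\mathrm{val}(T)\ge p^{\gamma K}\mathrm{OPT}(B)$.

## 5 Other versions of the selection problem

### 5.1 The success probability as part of the input

**Corollary 1.** *Fix $K\ge3$ and either failure model, and let $p$ be part of the input. No polynomial-time algorithm has a constant ratio unless P = NP. For any fixed $\varepsilon\in(0,1)$, none has ratio $2^{-\log^{1-\varepsilon}|V|}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.*

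*Proof.* The first claim follows by taking $p$ small in Theorem 2. For the second, choose an integer $d$ with $d/(d+1)>1-\varepsilon$. Apply the construction to a formula of size $n$, with $p=2^{-t}$ and $t=\lceil\log^dn\rceil$. Since $r\le\log_2\tau\le Kt$, both the running time and $|V|$ are at most $2^{O(\log^{d+1}n)}$. Hence $\log^{1-\varepsilon}|V|=o(t)$, while the gap is $2^{-\gamma Kt}$. □

### 5.2 Explicit scenarios and fractional recourse

Smeulders et al. [2022] solve a *restricted* selection problem, in which the expectation is replaced by an average over a given list of scenarios. They also relax the integrality of the second stage. Neither simplification removes the worst-case obstacle.

**Corollary 2.** *For every fixed $K\ge3$, the selection problem with an arbitrary explicit list of scenarios has no polynomial-time algorithm with a constant ratio unless P = NP. This holds even if every scenario is an induced subgraph. Moreover, this statement, Theorem 2 and Corollary 1 remain true when the second stage chooses a maximum fractional packing of the surviving cycles of length at most $K$.*

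*Proof.* Use the vertex model with a constant $p=2^{-t}$. The proofs of Lemmas 1, 4 and 5 use only the survival probabilities of sets of at most $2K$ vertices. They therefore hold whenever the survival events are $2K$-wise independent.

Identify the vertices with distinct elements of the smallest field of characteristic two that has at least $\max(|V|,2^t)$ elements. Create one scenario for each polynomial of degree less than $2K$ over this field. In this scenario, a vertex survives if the first $t$ bits of the value of the polynomial at that vertex are zero. The list has polynomial length. In a uniformly chosen scenario, the survival events are $2K$-wise independent and have probability $p$.

Finally, fractional packing can only increase the value in Lemma 4. In Lemma 5, the total weight of the cycles through a hub is at most the indicator that its path survives. It is also at most the number of surviving selected cycles through the hub. So the first inequality of Lemma 5 still holds, and the second is unchanged. □

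## 6 Conclusions

Assume P $\ne$ NP, independent failures with a common success probability $p$, and no chains. With cycles of length two, a constant fraction of the optimal number of transplants can be secured efficiently for every $p$. With cycles of length at most $K$, where $K\ge3$ is fixed, the best polynomial-time guarantee for small $p$ is $p^{\Theta(K)}$. The difficulty lies in the choice of tests, since it persists when the second stage is a linear program.

These are worst-case statements. The constants $\gamma$ and $p_0$ are very small, so Theorem 2 says nothing about the success rates between 20% and 80% in the experiments of Smeulders et al. [2022], or about realistic pools. It does show that any constant-factor guarantee for longer cycles must rely on a lower bound on $p$ or on the structure of the pool. The exact exponent remains open: for $K=3$ in the vertex model, we have shown that it lies between $3\gamma$ and 1.

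## References

David J. Abraham, Avrim Blum, and Tuomas Sandholm. Clearing algorithms for barter exchange markets: Enabling nationwide kidney exchanges. In *ACM Conference on Electronic Commerce*, pages 295–304, 2007.

Boaz Barak, Pravesh K. Kothari, and David Steurer. Small-set expansion in shortcode graph and the 2-to-2 conjecture. In *Innovations in Theoretical Computer Science*, 2019.

Soheil Behnezhad. Stochastic matching with polynomial degree. arXiv:2611.03367, 2026.

Péter Biró, David F. Manlove, and Romeo Rizzi. Maximum weight cycle packing in directed graphs, with application to kidney exchange programs. *Discrete Mathematics, Algorithms and Applications*, 1(4):499–517, 2009.

Avrim Blum, Anupam Gupta, Ariel Procaccia, and Ankit Sharma. Harnessing the power of two crossmatches. In *ACM Conference on Electronic Commerce*, pages 123–140, 2013.

Avrim Blum, John P. Dickerson, Nika Haghtalab, Ariel D. Procaccia, Tuomas Sandholm, and Ankit Sharma. Ignorance is almost bliss: Near-optimal stochastic matching with few queries. In *ACM Conference on Economics and Computation*, pages 325–342, 2015.

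Philippe Delsarte. Bilinear forms over a finite field, with applications to coding theory. *Journal of Combinatorial Theory, Series A*, 25(3):226–241, 1978.

Irit Dinur, Shai Evra, Ron Livne, Alexander Lubotzky, and Shahar Mozes. Locally testable codes with constant rate, distance, and locality. In *ACM Symposium on Theory of Computing*, 2022.

Uriel Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

Carsten Lund and Mihalis Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5):960–981, 1994.

Pasin Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating densest k-subgraph. arXiv:1611.05991, version of October 2026.

Duncan C. McElfresh, Michael Curry, Tuomas Sandholm, and John P. Dickerson. Improving policy-constrained kidney exchange via pre-screening. In *Advances in Neural Information Processing Systems*, 2020.

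Ran Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

Bart Smeulders, Valentin Bartier, Yves Crama, and Frits C. R. Spieksma. Recourse in kidney exchange programs. *INFORMS Journal on Computing*, 34(2):1191–1206, 2022. Preprint dated August 2019.
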